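# Compressed sensing and denoising of convex signals: the exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider signals $\boldsymbol{x_0}\in\mathbb R^N$ whose slope is monotone and sparsely varying, i.e., convex signals with few linear pieces. For a monotone signal, a constant piece of length $l$ is known to cost $H_l\sim\log l$ Gaussian measurements. We ask what a linear piece of a convex signal costs. The answer is $(\kappa+o(1))\log l$, where $\kappa=0.4411\ldots$ is an explicit ratio of hypergeometric values. In particular, the cone of convex sequences has statistical dimension $(\kappa+o(1))\log N$, where the best previous bound known to us is $8\log(eN)$. We locate the phase transition of compressed sensing to first order, uniformly in the number and location of the change points. The same constant gives the worst case risk of convex regression.

## 1 Introduction

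Let $\Delta^2\boldsymbol x(i)=\boldsymbol x(i+1)-2\boldsymbol x(i)+\boldsymbol x(i-1)$, and let $\mathcal C_N=\{\boldsymbol x\in\mathbb R^N:\Delta^2\boldsymbol x\ge0\}$. We consider signals $\boldsymbol{x_0}\in\mathcal C_N$ whose slope increases only at $k$ change points $i_1<\dots<i_k$, and the two problems

$$\min_{\boldsymbol x}f(\boldsymbol x),\quad\text{subject to }A\boldsymbol x=A\boldsymbol{x_0},\tag{CS}$$

$$\min_{\boldsymbol x\in\mathcal C_N}\|\boldsymbol{x_0}+\sigma\boldsymbol g-\boldsymbol x\|^2.\tag{DN}$$

Here $A\in\mathbb R^{m\times N}$ and $\boldsymbol g\in\mathbb R^N$ have i.i.d. standard normal entries. On $\mathcal C_N$ the function $f$ is the total variation of the slope, i.e., the last slope minus the first. Elsewhere $f=\infty$.

For monotone signals with jumps at $i_1,\dots,i_k$, Pnevmatikakis (2017) showed that the corresponding problem has its phase transition at

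$$m=\sum_{j=2}^kH_{i_j-i_{j-1}}+H_{N+i_1-i_k},\tag{1}$$

where $H_l$ is the $l$-th harmonic number. This formula comes from the permutation symmetry behind the monotone cone, which has no counterpart for $\mathcal C_N$. We show that (1) nevertheless holds for convex signals, to first order, after multiplication by

$$\kappa=\frac{3S_0-2S_1}{3S_0-S_1}=0.4411\ldots,\qquad S_0={}_2F_1\left(\tfrac13,\tfrac23;1;-1\right),\quad S_1={}_2F_1\left(\tfrac13,\tfrac23;2;-1\right).\tag{2}$$

Numerically, $S_0=0.85223\ldots$ and $S_1=0.91658\ldots$. The precise statement is Theorem 3.6.

## 2 Basic tools

**Definition 2.1 (Statistical dimension).** The statistical dimension (SD) of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}(\boldsymbol g)\|^2$, where $\Pi_{\mathcal C}$ denotes projection.

The SD is monotone under inclusion and additive over products. Moreover, $\|\Pi_{\mathcal C}(\boldsymbol g)\|=\sup\{\langle\boldsymbol g,\boldsymbol y\rangle:\boldsymbol y\in\mathcal C,\ \|\boldsymbol y\|\le1\}$. The tangent cone of $\mathcal C_N$ at $\boldsymbol{x_0}$ and the descent cone of $f$ at $\boldsymbol{x_0}$ are

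$$\begin{aligned}\mathcal T&=\{\boldsymbol y:\Delta^2\boldsymbol y(i)\ge0\text{ for }i\ne i_1,\dots,i_k\},\\ \mathcal D&=\{\boldsymbol y\in\mathcal T:\boldsymbol y(N)-\boldsymbol y(N-1)\le\boldsymbol y(2)-\boldsymbol y(1)\}.\end{aligned}$$

**Theorem 2.2 (Phase transitions; Amelunxen et al., 2014).** Let $t>0$, $\delta=\delta(\mathcal D)$ and $p=4\exp(-t^2/(8\delta+8t))$. The probability that $\boldsymbol{x_0}$ is the unique solution of (CS) is at least $1-p$ if $m\ge\delta+t$, and at most $p$ if $m\le\delta-t$.

**Theorem 2.3 (Worst case risk; Oymak and Hassibi, 2016).** The solution $\hat{\boldsymbol x}$ of (DN) satisfies $\sup_{\sigma>0}\sigma^{-2}\,\mathbb E\|\hat{\boldsymbol x}-\boldsymbol{x_0}\|^2=\delta(\mathcal T)$.

In place of permutation symmetry we use the convex minorant of integrated Brownian motion. Its law was found in the study of the Burgers equation, following Sinai (1992).

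**Fact 2.4 (Bertoin, 1998; see also Lachal, 1996, for the law of $\mathsf a(0)$).** Let $W$ be a standard Brownian motion, let $\lambda>0$, and put $X(t)=\int_0^t(\lambda r-W_r)\,dr$. Let $\mathsf a(x)$ be the largest minimizer of $X(t)-xt$ over $t\ge0$. Then $\mathsf a(0)$ has density
$$c_0\lambda^{1/2}t^{-3/4}e^{-\lambda^2t/2},\qquad c_0=2^{-1/4}/\Gamma(1/4).$$
The process $(\mathsf a(x)-\mathsf a(0))_{x\ge0}$ is a driftless subordinator, independent of $\mathsf a(0)$, with Lévy measure $\Pi(d\ell)=(2\pi)^{-1/2}\ell^{-3/2}e^{-\lambda^2\ell/2}d\ell$.

We also use Gaussian concentration and Karamata's Tauberian theorem. The letter $C$ denotes constants that may change from line to line.

## 3 Phase transitions for the recovery of convex signals

### 3.1 A continuous model

For a finite measure $\mu\ge0$ with compact support in $(0,\infty)$ and total mass $|\mu|$, put
$$\xi(r)=\xi_\mu(r)=\int(t-r)_+\,\mu(dt),\qquad r\ge0.$$
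We call the points of the support *knots*. In $L^2(0,\infty)$ we have $\|\xi\|^2=\iint G\,d\mu\,d\mu$, where $G(t,t')=\int_0^\infty(t-r)_+(t'-r)_+dr$ is also the covariance of $X$. Moreover,

$$\langle\xi,dW\rangle=\int_0^\infty\mu((r,\infty))W_r\,dr,\qquad\mu([r,\infty))\le\sqrt3\,\|\xi\|\,r^{-3/2},\tag{3}$$

the latter because $\xi\ge\mu([r,\infty))(r-\cdot)_+$.

Let $Z(a,b)$ be the supremum of $\langle\xi,dW\rangle$ over all $\xi$ with knots in $[a,b]$ and $\|\xi\|\le1$. By (3) and Brownian scaling, $\mathbb EZ(a,b)^2=D(b/a)$ for a finite nondecreasing function $D$. The functions $\xi$ have nonnegative inner products, so $Z(a,c)^2\le Z(a,b)^2+Z(b,c)^2$. Hence

$$D(\rho)\le C(1+\log\rho).\tag{4}$$

Our first goal is to prove $D(\rho)\sim\frac\kappa2\log\rho$. We replace the two cutoffs by penalties $\eta,\lambda>0$, and let $\hat\mu$ minimize

$$\tfrac12\|\xi\|^2+\int(\eta+X)\,d\mu=\mathcal E(\mu)-\langle\xi,dW\rangle,\qquad\mathcal E(\mu)=\tfrac12\|\xi\|^2+\eta|\mu|+\lambda\int\xi.\tag{5}$$

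Removing mass from the set where $\eta+X>0$ lowers the objective. We may therefore restrict to measures of bounded mass on the compact set $\{\eta+X\le0\}\subset(0,\infty)$. So $\hat\mu$ exists, and it is unique by strict convexity.

By the same compactness, the minimizers over the grids $\{j2^{-p}:1\le j\le4^p\}$ converge to $\hat\mu$. We measure convergence in the metric $\|\xi-\xi'\|+\int|\xi-\xi'|+\big||\mu|-|\mu'|\big|$. In this metric $\mathcal E$ is continuous, and having at least $n$ knots is an open condition.

### 3.2 The law of the knots

Consider $\mu=\sum_{i=1}^nw_i\delta_{t_i}$ with $n\ge1$, $w_i>0$ and $0=t_0<t_1<\dots<t_n$. Write $\ell_i=t_i-t_{i-1}$ and $G_t=(G(t_i,t_j))_{i,j=1}^n$. On the set of all such $\mu$ define the measure

$$dM_\lambda=c_0\lambda^{1/2}\,\ell_1^{-3/4}\prod_{i=2}^n\frac{\ell_i^{-5/2}}{\sqrt{2\pi}}\ \det G_t\ \exp\Big(-\frac12\int_0^{t_n}(\lambda+\xi)^2\Big)\,dt\,dw.$$

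We need only an inequality between $M_\lambda$ and the law of $\hat\mu$.

**Lemma 3.1.** For every Borel function $\psi\ge0$,
$$\int\psi\,dM_\lambda\le\int_0^\infty\mathbb E\big[e^{\eta|\hat\mu|}\psi(\hat\mu)\big]\,d\eta.$$

*Proof.* Fix $n$. In Steps 1 and 2 we fix $\eta$ and take $\psi$ bounded and continuous. We assume that it vanishes unless $\mu$ has at least $n$ knots and $\mathcal E(\mu)$ is below a fixed bound.

*Step 1: shrinking the weights.* Put $Y=\eta+X$. On a finite grid, the minimizer has knots $t$ and weights $w>0$ exactly when $Y(t)=-G_tw$ and $Y-G(\cdot,t)G_t^{-1}Y(t)\ge0$ on the grid. The last process is independent of $Y(t)$. So, given the knots, $w$ has density proportional to $e^{-\mathcal E}$.

Dilating by $\tau\le1$ multiplies Lebesgue measure in dimension at least $n$ by at most $\tau^n$. Using $\mathcal E\ge0$ and refining the grid, we get

$$\mathbb E\big[e^{\mathcal E(\hat\mu)}\psi(\hat\mu)\big]\ge\tau^{-n}\,\mathbb E\,\psi(\hat\mu/\tau).\tag{6}$$

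*Step 2: small weights.* Fix disjoint compact intervals $I_1<\dots<I_n$ in $(0,\infty)$. Take smooth functions $\varphi_i$ with disjoint compact supports in $(0,\infty)$ and $\varphi_i=1$ on $I_i$. They belong to the Cameron–Martin space of $X$. Hence $X=X^\perp+\sum U_i\varphi_i$, where $U$ is a nondegenerate Gaussian vector independent of $X^\perp$.

Given $X^\perp$, the vector $(\min_{I_i}X)_i$ has a Gaussian density $\gamma$ with fixed covariance. Let $t_i$ be the minimizer of $X$ on $I_i$, and define $R_\eta$ by
$$\eta+X=R_\eta+\sum c_i\varphi_i,\qquad c_i=\eta+\min_{I_i}X.$$
Both $t$ and $R_\eta$ are functions of $X^\perp$. Put
$$\Sigma_\eta(dt)=\mathbb E\big[\gamma(-\eta\mathbf 1);\ R_\eta\ge0,\ t\in dt\big].$$

Almost surely each $t_i$ is unique, and if $R_\eta\ge0$ then $R_\eta$ has no other zeros. Indeed, splitting off a suitable bump function shows that the difference of the minima of $X$ on two disjoint compact intervals has no atoms. The same holds for the minimum of $R_\eta$ on a compact interval disjoint from $\{0\}\cup\bigcup I_i$.

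Fix such an $R_\eta\ge0$, and let $c=-\tau G_tw$ with $w>0$. Then $\hat\mu/\tau$ minimizes
$$\tfrac12\|\xi_\nu\|^2-\sum_i(G_tw)_i\int\varphi_i\,d\nu+\tau^{-1}\int R_\eta\,d\nu.$$
These minimizers have bounded mass and a common compact support in $(0,\infty)$. As $\tau\to0$, each limit point is supported on the zeros of $R_\eta$ and minimizes the first two terms among such measures. It therefore equals $\sum w_i\delta_{t_i}$.

Since $dc=\tau^n\det G_t\,dw$, Fatou's lemma and (6) give

$$\mathbb E\big[e^{\mathcal E(\hat\mu)}\psi(\hat\mu)\big]\ge\int\Sigma_\eta(dt)\,\det G_t\int_{w>0}\psi\Big(\sum w_i\delta_{t_i}\Big)dw.\tag{7}$$

By regularity of finite measures and monotone convergence, (7) extends to all Borel $\psi\ge0$.

*Step 3: bounding $\Sigma_\eta$.* Let $E_\tau$ be the event that $\mathsf a([0,\tau])$ lies in $\bigcup I_i$ and meets every $I_i$. Let $t_i'$ be the first value of $\mathsf a$ in $I_i$. Take a continuous $\phi\ge0$ supported in the interior of $\prod I_i$.

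Fix a threshold smaller than the gaps between the $I_i$, and consider the paths of $\mathsf a$ with exactly $n-1$ jumps above it in $[0,\tau]$. The sum of the other jumps tends to zero in probability. So Fact 2.4 gives
$$\liminf_{\tau\to0}\tau^{1-n}\,\mathbb E[\phi(t');E_\tau]\ge\frac1{(n-1)!}\int\phi(t)\,\mathbb P(\mathsf a(0)\in d\ell_1)\prod_{i=2}^n\Pi(d\ell_i).$$

For an upper bound, set $\eta=-\min_{I_1}X$, so that $c_1=0$, and write $c=\tau b$. On $E_\tau$ we have $\eta\ge0$, $\eta+X\ge0$ and $0\le b_i\le C$.

Fix $(X^\perp,\eta,b)$ and suppose that $E_\tau$ holds along a sequence $\tau\to0$. Then $R_\eta\ge0$. Also $0\le X(t_i')-X(t_i)\le\tau|t_i'-t_i|$, so $t_i'\to t_i$ and this difference is $o(\tau)$. The chords of $X$ between the $t_i'$ have nondecreasing slopes in $[0,\tau]$. Hence
$$0\le\frac{b_2-b_1}{\ell_2}\le\dots\le\frac{b_n-b_{n-1}}{\ell_n}\le1.$$
These $b$ form a set of volume $\ell_2\cdots\ell_n/(n-1)!$.

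Given $X^\perp$, the density of $(\eta,b_2,\dots,b_n)$ is $\tau^{n-1}\gamma(\tau b-\eta\mathbf 1)$. The Gaussian tails of $\gamma$ allow the reverse Fatou lemma, which gives
$$\limsup_{\tau\to0}\tau^{1-n}\,\mathbb E[\phi(t');E_\tau]\le\frac1{(n-1)!}\int_0^\infty d\eta\int\phi(t)\,\ell_2\cdots\ell_n\,\Sigma_\eta(dt).$$
Therefore, on the interior of $\prod I_i$,
$$\int_0^\infty\Sigma_\eta\,d\eta\ \ge\ \mathbb P(\mathsf a(0)\in d\ell_1)\prod_{i=2}^n\frac{\Pi(d\ell_i)}{\ell_i}.$$

Apply (7) to $\psi\,e^{-\|\xi\|^2/2-\lambda\int\xi}$ and integrate over $\eta$. This proves the lemma when $\psi$ is supported on the measures with exactly $n$ knots and $t$ in this open box. Countably many such sets cover all configurations, and a Borel partition completes the proof. ∎

### 3.3 Summation over the knots

The determinant in $M_\lambda$ factorizes. With $e_1=(1,0)^\top$,

$$\det G_t=\prod_{i=1}^n\ell_i^2\cdot e_1^\top T(\ell_1)\cdots T(\ell_n)e_1,\qquad T(\ell)=\begin{pmatrix}\ell/3&\ell^2/12\\1&\ell/3\end{pmatrix}.\tag{8}$$

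To see this, pass from the functions $(t_i-\cdot)_+$ to the hat functions at $t_0,\dots,t_{n-1}$. The change of basis is triangular with diagonal entries $\ell_i$. Let $P_i$ be the Gram determinant of the hats at $t_i,\dots,t_{n-1}$ restricted to $[t_i,t_n]$, and let $Q_i$ be the same without the first hat. Then
$$Q_{i-1}=P_i+\ell_iQ_i/3,\qquad P_{i-1}=\ell_iQ_{i-1}/3-\ell_i^2Q_i/36,$$
starting from $(P_n,Q_n)=(1,0)$. This is (8).

We now add the pieces of $\lambda+\xi$ from right to left, recording the height $h$ and the absolute slope $v$. For $\mathbb R^2$-valued $F$ let
$$\mathcal KF(h,v)=\int_0^{h/v}\frac{T(\ell)}{\sqrt{2\pi\ell}}\exp\Big(-\frac{h^3-(h-v\ell)^3}{6v}\Big)F(h-v\ell,v)\,d\ell.$$
For $s>0$ define
$$F_0=h^{s-1/2}e_1,\qquad F_{n+1}(h,v)=\int_0^v\mathcal KF_n(h,v')\,dv'.$$

Let $\chi\ge0$ be a function of $(t,h,v)=(t_1,\lambda+\xi(t_1),|\mu|)$. Replace the weights by the slopes and $\lambda$ by $h$; both changes have Jacobian one. By (8),

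$$\begin{aligned}\Psi(s,z)&:=\int_0^\infty\lambda^{s-1}\int z^{n-1}\chi\,dM_\lambda\,d\lambda\\&=c_0\iiint\chi\,t^{5/4}e^{-((h+vt)^3-h^3)/6v}\ e_1^\top T(t)\sum_{n\ge0}z^nF_n(h,v)\,dt\,dh\,dv.\end{aligned}\tag{9}$$

We find $\sum z^nF_n$ by solving $\partial_v\Phi=z\mathcal K\Phi$ with a power series. Let $|s|<1/4$ and $z\in\mathbb C$. Write $y=h/v$, $\zeta=2s/3$ and $J=j+\zeta$, and put
$$\Phi=e^{-h^3/6v}\sum_{j\ge-1}v^{j+s+1/2}\begin{pmatrix}p_j\,y^{3J/2+1}/\Gamma(3J/2+2)\\q_j\,y^{3J/2}/\Gamma(3J/2+1)\end{pmatrix},\qquad q_{-1}=0.$$
Let $\tilde\Phi(y,v)$ denote the sum, and let $I^a$ be fractional integration in $y$ from zero. The equation becomes
$$\Big(v\partial_v-y\partial_y+\frac{v^2y^3}6\Big)\tilde\Phi=\frac{zv}{\sqrt2}\begin{pmatrix}I^{3/2}/6&I^{5/2}/16\\I^{1/2}&I^{3/2}/6\end{pmatrix}\tilde\Phi.$$
Comparing coefficients gives, for $j\ge0$,
$$\begin{aligned}(1-j)q_j+\tfrac18J(3J-2)(3J-4)q_{j-2}&=\tfrac{\sqrt2}6z\,(6p_{j-1}+q_{j-1}),\\-(1+j)p_j+\tfrac18J(9J^2-4)p_{j-2}&=\tfrac{\sqrt2}6z\,(p_{j-1}+\tfrac38q_{j-1}).\end{aligned}$$

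Substitute
$$q_j=\Big(\frac{-3}{\sqrt8}\Big)^j\frac{\Gamma(J+\frac23)\Gamma(J+\frac43)}{\Gamma(J+1)}\alpha_j,\qquad p_j=-\frac14\Big(\frac{-3}{\sqrt8}\Big)^j\frac{\Gamma(J+\frac43)\Gamma(J+\frac53)}{\Gamma(J+2)}\beta_j,$$
and normalize by $\beta_{-1}=1$. The equations for $j=0$ give

$$\alpha_0=\frac z{1+3\zeta},\qquad\beta_0=\frac{2(1+\zeta)}{2+3\zeta}\,\alpha_0.\tag{10}$$

Thus $6p_0+q_0=0$. The first equation for $j=1$ then holds automatically, and $\alpha_1$ is free. The remaining equations are

$$\begin{aligned}\Big(1-\frac\zeta{J-1}\Big)(9J^2-1)\alpha_j+z\alpha_{j-1}-9J^2\alpha_{j-2}&=\frac{z(3J-1)}{J-1}(\alpha_{j-1}-\beta_{j-1}),&&j\ge2,\\\Big(1-\frac\zeta{J+1}\Big)(9J^2-1)\beta_j+z\beta_{j-1}-9J^2\beta_{j-2}&=-\frac{9zJ}{3J+2}(\alpha_{j-1}-\beta_{j-1}),&&j\ge1.\end{aligned}\tag{11}$$

By (11), the vectors $V_j=j^{-\zeta/2}(\alpha_j,\beta_j)$ satisfy $|V_j-V_{j-2}|\le Cj^{-2}(|V_{j-1}|+|V_{j-2}|)$. They are therefore bounded, and

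$$V_j=(A^+,B^+)+(-1)^j(A^-,B^-)+O(1/j),\tag{12}$$

locally uniformly in $(s,z,\alpha_1)$. The limits $A^\pm,B^\pm$ are holomorphic in $(s,z)$ and affine in $\alpha_1$.

**Lemma 3.2.** Fix $0<s<1/4$. The condition $A^-=0$ determines $\alpha_1$ as a meromorphic function of $z$. With this choice, for $z$ near zero,
$$\sum_{n\ge0}z^nF_n=\frac{\Phi}{b_1(s)B^-},$$
where $b_1$ is holomorphic and has no zeros in $|s|<1/4$.

*Proof.* Put $u=h^3/6v$. By Stirling's formula, $\Gamma(J+1)\Gamma(J/2+1/2)/\Gamma(3J/2+1)$ is asymptotic to a constant times $(4/27)^{J/2}$. So, up to nonvanishing holomorphic functions of $s$, the two components of $\Phi$ are
$$h^{s-1/2}e^{-u}\sum_j\tilde\beta_j\frac{u^{(j+1)/2}}{\Gamma((j+3)/2)},\qquad h^{s+3/2}e^{-u}\sum_j\tilde\alpha_j\frac{u^{(j-1)/2}}{\Gamma((j+1)/2)},$$
where $(\tilde\alpha_j,\tilde\beta_j)=(-1)^jV_j+o(1)$. In particular the series converge absolutely, and the termwise operations above are valid.

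As $u\to\infty$, the weights $e^{-u}u^{i/2}/\Gamma(i/2+1)$ move off to infinity, and their mass on each parity class tends to one. By (12), $A^+$ and $B^+$ cancel in the limit, so
$$\Phi(h,0+)=\big(b_1(s)B^-h^{s-1/2},\ b_2(s)A^-h^{s+3/2}\big)^\top.$$
Here $b_1,b_2$ are holomorphic and nonvanishing, and the convergence is locally uniform in the parameters.

At $z=0$, (10) and (11) show that $A^-$ is a nonzero multiple of $\alpha_1$ and that $B^-\ne0$. So with $A^-=0$, the function $\Phi/(b_1B^-)$ is holomorphic near $z=0$. Its Taylor coefficients satisfy $\tilde F_0=F_0$, $\partial_v\tilde F_{n+1}=\mathcal K\tilde F_n$ and $\tilde F_{n+1}(h,0+)=0$. By induction they equal the $F_n$. ∎

At $(s,z,\alpha_1)=(0,1,1)$, the system (10)–(11) is solved by $\alpha_j=\beta_j=1$. Hence $A^-=B^-=0$ there. This explicit solution is what makes the constant computable.

**Lemma 3.3.** At this point $\partial A^-/\partial\alpha_1\ne0$. On the surface $A^-=0$, the differential of $B^-$ is a nonzero multiple of $ds-\kappa\,dz$.

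*Proof.* Let $\theta_j=(3j)!/(27^jj!^3)$, so that $9(j+1)^2\theta_{j+1}=(3j+1)(3j+2)\theta_j$ and $j\theta_j\to\vartheta>0$. Put $S_p=\sum_{j\ge0}(-1)^j\theta_j/(j+1)^p$, which agrees with (2).

Divide the recursion by $j+1$, by $(j+1)^2$, and by $(j+1)^2(3j+2)$ in turn. Taking alternating Abel sums gives

$$\sum_{j\ge0}(-1)^jj\theta_j=-\frac{S_1}9,\qquad S_2=\frac92(1-2S_0+S_1),\qquad\sum_{j\ge0}\frac{(-1)^j\theta_j}{1-3j}=\frac23(3S_0-S_1).\tag{13}$$

Denote differentials by dots. Put $d_j=\dot\alpha_j-\dot\beta_j$, $\nabla x_j=x_j-x_{j-1}$ and $\mathcal Lx_j=(9j^2-1)\nabla x_j+9j^2\nabla x_{j-1}$. From (10), $\nabla\dot\beta_0=\dot z-\frac72\dot\zeta$ and $d_0=\dot\zeta/2$. From (11),

$$\begin{aligned}\mathcal L\dot\alpha_j&=\frac{9j^2-1}{j-1}\dot\zeta-\dot z+\frac{3j-1}{j-1}d_{j-1},&&j\ge2,\\\mathcal L\dot\beta_j&=\frac{9j^2-1}{j+1}\dot\zeta-\dot z-\frac{9j}{3j+2}d_{j-1},&&j\ge1.\end{aligned}\tag{14}$$

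By Cauchy's estimates we may differentiate (12). This gives

$$\nabla\dot\beta_j=2(-1)^j\dot B^-+o(1),\qquad d_j=\dot A^+-\dot B^++(-1)^j(\dot A^--\dot B^-)+o(1).\tag{15}$$

Put $\Lambda_j=\frac{3j+1}jd_j+\frac{9(j+1)}{3j+2}d_{j-1}$. Subtracting the equations (14) and dividing by $j(3j-1)$ gives $\nabla\Lambda_j=\frac{2(3j+1)}{j(j^2-1)}\dot\zeta$. This telescopes:
$$\Lambda_j=\Lambda-\Big(\frac4j+\frac2{j+1}\Big)\dot\zeta,\qquad j\ge1.$$
Here $\Lambda$ equals $4\dot\alpha_1$ plus a linear combination of $\dot\zeta$ and $\dot z$. Consequently, for $j\ge0$,
$$\omega_j:=(j+1)\theta_{j+1}d_j+j\theta_jd_{j-1}=\frac{(3j+2)\theta_j}{9(j+1)}\Big(j\Lambda-\frac{6j+4}{j+1}\dot\zeta\Big)+\dot\zeta\,1_{\{j=0\}}.$$

The partial sums of $\sum(-1)^j\omega_j$ are $(-1)^j(j+1)\theta_{j+1}d_j$. We evaluate the Abel sum once by (15) and once by (13):

$$\vartheta(\dot A^--\dot B^-)=\frac{S_1}3\dot\zeta-\frac{3S_0-2S_1}{27}\Lambda.\tag{16}$$

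Next multiply the second equation of (14) by $(-1)^j\theta_j/(3j-1)$. Its left side becomes $\nabla\big[(-1)^j(3j+1)\theta_j\nabla\dot\beta_j\big]$. Sum over $j\ge1$, using $\frac9{(3j-1)(3j+2)}=\frac3{3j-1}-\frac3{3j+2}$ in the last term. By (13) and (15),

$$\begin{aligned}6\vartheta\dot B^-&=\tfrac23(3S_0-S_1)\dot z+\big(3S_0-2S_1-\tfrac92\big)\dot\zeta+3\sum_{j\ge0}\frac{(-1)^j\omega_j}{3j+2}\\&=\tfrac23(3S_0-S_1)\dot z-(3S_0+S_1)\dot\zeta+\tfrac13(S_0-S_1)\Lambda.\end{aligned}\tag{17}$$

Equations (16) and (17) give
$$6\vartheta\dot A^-=(3S_0-S_1)\big(\tfrac23\dot z-\dot\zeta-\tfrac19\Lambda\big),$$
which proves the first claim. If $\dot A^-=0$, then $\Lambda=6\dot z-9\dot\zeta$. Since $\dot\zeta=2\dot s/3$, equation (16) becomes
$$\vartheta\dot B^-=\tfrac29\big[(3S_0-2S_1)\dot z-(3S_0-S_1)\dot s\big].\qquad∎$$

### 3.4 Computation of the statistical dimension

**Lemma 3.4.** $D(\rho)\sim\frac\kappa2\log\rho$ as $\rho\to\infty$.

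*Proof.* At $(s,z,\alpha_1)=(0,1,1)$, the first component of $\Phi$ tends to $+\infty$ as $h\to0$ with $v\in[1,2]$, and the second stays bounded. We can therefore fix a smooth nonzero $\chi\ge0$, compactly supported in $(1,2)\times(0,1)\times(1,2)$, with $e_1^\top T(t)\Phi>0$ on its support. Since $h\ge\lambda$, only $\lambda=e^{-L}<1$ contributes to (9). Put
$$b=\lambda^{-2},\qquad D_L=D(b),\qquad \mathsf m(L)=\int\chi\,dM_\lambda.$$

*Step 1: the number of knots measures $D_L$.* Let $O$ be the set of measures with first knot in $[1,2]$ and mass at most $2$. Suppose $\hat\mu\in O$, and let $\xi=\xi_{\hat\mu}$. Since $\eta+X\le0$ at every knot, we have $\eta\le\max_{t\le2}\int_0^tW_r\,dr$. So $\mathbb P(\hat\mu\in O)\le Ce^{-\eta^2/C}$.

Minimizing (5) along rays shows that $\|\xi\|$ is the maximum of $-\int(\eta+X)d\nu$ over $\|\xi_\nu\|\le1$, attained at $\nu=\hat\mu/\|\xi\|$. For a lower bound, test with knots in $[1,b]$. For an upper bound, split the maximizer at $b$. By (3),
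$$-\sqrt3\,\eta-1\le\|\xi\|-Z(1,b)\le\sqrt3\int_0^\infty\max(r,b)^{-3/2}(W_r-\lambda r)_+\,dr.$$
Also $\lambda\int\xi\le\lambda\sqrt{t_+}\,\|\xi\|$, where $t_+$ is the last zero of $X$.

By scaling, the last integral and $\lambda\sqrt{t_+}$ have laws that do not depend on $\lambda$, with all moments finite. By Gaussian concentration, each moment of $Z(1,b)-\sqrt{D_L}$ is bounded uniformly in $L$. Lemma 3.1, the Cauchy–Schwarz inequality and (4) now give
$$M_\lambda(O)\le C,\qquad\int_O\Big|\,\|\xi\|^2+\lambda\!\int\!\xi-D_L\Big|\,dM_\lambda\le C(1+\sqrt L).$$

For fixed knots, the divergence of the vector field $w\,\chi\,e^{-\|\xi\|^2/2-\lambda\int\xi}$ integrates to zero over $w>0$. Hence

$$\begin{aligned}\int n\chi\,dM_\lambda&=\int\Big[\chi\Big(\|\xi\|^2+\lambda\!\int\!\xi\Big)-(h-\lambda)\partial_h\chi-v\,\partial_v\chi\Big]dM_\lambda\\&=D_L\,\mathsf m(L)+O(1+\sqrt L).\end{aligned}\tag{18}$$

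*Step 2: the pole.* Since $\mathsf m$ is bounded, the power series $\Psi(s,\cdot)$ converges on $|z|\le1$ for $s>0$. By (9) and Lemma 3.2, it agrees in the open disc with a meromorphic function $\Theta/B^-$, where $\Theta$ is the integral (9) with $\Phi/b_1$ in place of $\sum z^nF_n$.

By Lemma 3.3, $\Theta$ and $B^-$ are holomorphic near $(s,z)=(0,1)$. By the choice of $\chi$, $\Theta(0,1)\ne0$. Let $z\uparrow1$, using monotone convergence, and then let $s\downarrow0$. Lemma 3.3 gives
$$\Psi(s,1)\sim c/s,\qquad\partial_z\Psi(s,1)\sim c\kappa/s^2,$$
for a constant $c\ne0$, which must be positive. By (18), this means
$$\int_0^\infty e^{-sL}\mathsf m(L)\,dL\sim\frac cs,\qquad\int_0^\infty e^{-sL}D_L\,\mathsf m(L)\,dL\sim\frac{c\kappa}{s^2}.$$

Karamata's theorem gives $\int_0^L\mathsf m(u)\,du\sim cL$ and $\int_0^LD_u\,\mathsf m(u)\,du\sim c\kappa L^2/2$. So the $\mathsf m$-weighted average of $D_u$ between $L$ and $(1\pm\varepsilon)L$ is asymptotic to $(1\pm\varepsilon/2)\kappa L$. Since $D_u$ is nondecreasing, $D(e^{2L})=D_L\sim\kappa L$. ∎

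We now return to discrete signals. Let $\mathcal S(a,b)$ be the cone of sampled sequences $\bar\xi=(\xi(1),\xi(2),\dots)$, where $\xi$ has its knots in $[a,b]$. For $a>b$ it is $\{0\}$.

**Lemma 3.5.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for $1\le a\le b$,
$$\Big|\delta(\mathcal S(a,b))-\frac\kappa2\log\frac ba\Big|\le\varepsilon\log\frac ba+C_\varepsilon.$$

*Proof.* The function $\xi$ is decreasing and $\xi(r)\ge\xi(0)(1-r/a)_+$. Hence

$$0\le\|\xi\|^2-\|\bar\xi\|^2\le\xi(0)^2\le3\|\xi\|^2/a.\tag{19}$$

Take $\boldsymbol g(i)=W_i-W_{i-1}$. Then $\langle\bar\xi,\boldsymbol g\rangle$ is given by (3) with $W_{\lfloor r\rfloor}$ in place of $W_r$. It differs from $\langle\xi,dW\rangle$ by at most
$$\sqrt3\,\|\xi\|\int_0^\infty\max(r,a)^{-3/2}\,|W_r-W_{\lfloor r\rfloor}|\,dr.$$
This integral is bounded in $L^2$. With Lemma 3.4 this proves the claim for $a\ge K$, where $K$ depends on $\varepsilon$.

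Knots in $[1,K]$ add at most $K$ to the SD, by the subadditivity used for (4). ∎

Put $i_0=1$ and $i_{k+1}=N$, and let $l_j=i_{j+1}-i_j$ be the lengths of the linear pieces. Define
$$L_{\mathcal T}=\sum_{j=0}^k\log l_j,\qquad L_{\mathcal D}=\sum_{j=1}^{k-1}\log l_j+\log(l_0+l_k).$$

**Theorem 3.6.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N\ge3$ and all $\boldsymbol{x_0}\in\mathcal C_N$,
$$\begin{aligned}|\delta(\mathcal T)-\kappa L_{\mathcal T}|&\le\varepsilon L_{\mathcal T}+C_\varepsilon(k+1),&&k\ge0,\\|\delta(\mathcal D)-\kappa L_{\mathcal D}|&\le\varepsilon L_{\mathcal D}+C_\varepsilon k,&&k\ge1.\end{aligned}$$
In particular, $\delta(\mathcal C_N)=(\kappa+o(1))\log N$.

*Proof.* Let $K$ be large in terms of $\varepsilon$. By reflection, assume $l_0\le l_k$.

*Lower bounds.* In the interior of each segment $[i_j,i_{j+1}]$, place a copy of $\mathcal S(K,l_j/2)$ at the left end and a reflected copy at the right end. The supports are disjoint. Call the product of these cones $\mathcal P$.

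Given $\boldsymbol y\in\mathcal P$, set its value at each $i_j$ to the largest of the adjacent values $\xi(0)$. Raising an endpoint preserves convexity on a segment, so the result lies in $\mathcal T$. By (19) the correction has norm at most $CK^{-1/2}\|\boldsymbol y\|$. It also lies in a fixed subspace of dimension $k+2$. Therefore
$$\sqrt{\delta(\mathcal P)}\le(1+CK^{-1/2})\sqrt{\delta(\mathcal T)}+C\sqrt{k+2}.$$
Lemma 3.5 gives the lower bound for $\mathcal T$.

For $\mathcal D$, omit the cone at position $1$ and use $\mathcal S(Kl_0,l_k/2)$ at position $N$. The first slope is then nonnegative. By (3), the last slope is at most $v=C(Kl_0)^{-3/2}\|\boldsymbol y\|$. Subtracting $v(i_1-\cdot)_+$ puts the vector in $\mathcal D$. This further correction has a fixed direction and norm at most $CK^{-3/2}\|\boldsymbol y\|$. To first order, the two outer segments now contribute

$$\frac\kappa2\big(\log l_0+\log l_k+\log(l_k/l_0)\big)=\kappa\log(l_0+l_k)+O(1).\tag{20}$$

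*Upper bound for $\mathcal T$.* We free the $k+2$ coordinates $i_j$ and treat the interiors of the segments separately. A segment of length $l<K$ contributes at most $K$.

Let $\boldsymbol y$ be convex on a segment of length $l\ge K$, with norm at most one on the interior. Each ninth of the segment contains a point where $|\boldsymbol y|\le Cl^{-1/2}$. By convexity, chords through such points bound the slopes in the middle ninth by $Cl^{-3/2}$ in absolute value. So the affine function $\boldsymbol u$ through two adjacent middle points satisfies $|\boldsymbol u|\le Cl^{-1/2}$ on the segment.

The difference $\boldsymbol y-\boldsymbol u$ is the sum of a left part and a right part, with knot weights $\Delta^2\boldsymbol y$. Call a knot *near* if it is within $l/K$ of its end of the segment.

- The near knots give two elements of $\mathcal S(1,l/K)$, up to reflection. They lie between $0$ and $\boldsymbol y-\boldsymbol u$ and occupy at most $2l/K$ coordinates. Their joint norm is therefore at most $1+CK^{-1/2}$.
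- The other knots give two elements of $\mathcal S(l/K,l)$ of norm at most $C$. Together with $\boldsymbol u$, their contribution to $\sup\langle\boldsymbol g,\boldsymbol y\rangle$ is bounded in $L^2$ by a constant $C_K$.

So the square root of the SD of the segment is at most $(1+CK^{-1/2})\sqrt{2\delta(\mathcal S(1,l))}+C_K$. Lemma 3.5 gives the upper bound for $\mathcal T$.

*Upper bound for $\mathcal D$.* If $l_0<K$, use $\mathcal D\subset\mathcal T$. Otherwise treat the two outer segments together, with joint norm at most one. Let $s_0$ and $s_k$ be their middle slopes. The total knot weight in their two outer halves is
$$s_0-\big(\boldsymbol y(2)-\boldsymbol y(1)\big)+\big(\boldsymbol y(N)-\boldsymbol y(N-1)\big)-s_k\le s_0-s_k\le Cl_0^{-3/2}.$$
The variable $\max_{t\le l_0}|\sum_i(t-i)_+\boldsymbol g(i)|$ has $L^2$ norm at most $l_0^{3/2}$. So the knots in these halves that lie within $l_0$ of position $1$ or $N$ contribute $O(1)$ in $L^2$.

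The remaining near knots give elements of $\mathcal S(1,l_0/K)$, $\mathcal S(1,l_k/K)$ and $\mathcal S(l_0,l_k/K)$. They have disjoint supports and joint norm at most $1+CK^{-1/2}$. Lemma 3.5 and (20) complete the proof. ∎

### 3.5 Dependence on the location of the change points

Suppose that $L_{\mathcal D}/k\to\infty$. By Theorems 2.2 and 3.6, the success probability of (CS) tends to one if $m\ge(\kappa+\varepsilon)L_{\mathcal D}$, and to zero if $m\le(\kappa-\varepsilon)L_{\mathcal D}$.

The quantity $L_{\mathcal D}$ differs from (1) by $O(k)$. In this regime, a convex signal therefore needs asymptotically about $44\%$ of the measurements needed by a monotone signal with the same change points, wherever these lie.

For $k=o(N)$, evenly spaced change points are the worst case to first order, with threshold $\kappa k\log(N/k)$. For uniformly random change points of density $p$, Pnevmatikakis (2017) showed that the average of (1), divided by $N$, tends to $p\log(1/p)/(1-p)$. Hence
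$$\mathbb E\,\delta(\mathcal D)/N=(\kappa+o(1))\,p\log(1/p)$$
when first $N\to\infty$ and then $p\to0$.

## 4 Denoising

**Theorem 4.1.** Let $\hat{\boldsymbol x}$ be the solution of (DN). If $L_{\mathcal T}/(k+1)\to\infty$, then
$$\sup_{\sigma>0}\frac{\mathbb E\|\hat{\boldsymbol x}-\boldsymbol{x_0}\|^2}{\sigma^2}=(\kappa+o(1))\sum_{j=0}^k\log l_j.$$
If $\boldsymbol{x_0}$ is affine, then for every $\sigma>0$ both $\sigma^{-2}\,\mathbb E\|\hat{\boldsymbol x}-\boldsymbol{x_0}\|^2$ and the expected number of change points of $\hat{\boldsymbol x}$ are $(\kappa+o(1))\log N$.

*Proof.* The first claim follows from Theorems 2.3 and 3.6. For affine $\boldsymbol{x_0}$ we have $\hat{\boldsymbol x}=\boldsymbol{x_0}+\sigma\Pi_{\mathcal C_N}(\boldsymbol g)$, so the normalized risk is $\delta(\mathcal C_N)$.

The SD of a polyhedral cone is also the expected dimension of the smallest face containing the projection of $\boldsymbol g$ (Amelunxen et al., 2014). Here that dimension is the number of change points plus two. ∎

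## 5 Discussion

The adaptation of convex regression to piecewise linear signals was established by Guntuboyina and Sen (2015), with a factor $(\log N)^{5/4}$. Bellec (2018) proved $\delta(\mathcal C_N)\le8\log(eN)$ and bounded the tangent cones by splitting them at the change points, as we do. The limit of the estimator was described through integrated Brownian motion by Groeneboom, Jongbloed and Wellner (2001), and for a linear truth by Chen and Wellner (2016). For monotone signals, Kabluchko and Steigenberger (2022) obtained further threshold results from the combinatorics of Weyl chambers. We know of no earlier proof that $\delta(\mathcal C_N)/\log N$ converges, and of no earlier value for its limit.

Step 1 of Lemma 3.1 uses the classical decomposition of a Gaussian vector along the faces of a cone (Meyer and Woodroofe, 2000; McCoy and Tropp, 2014). The probabilistic input of Step 3 is Bertoin's theorem. Our contribution is to turn these into the measure $M_\lambda$, and to solve the resulting recurrence at its critical point.

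Unlike (1), our formulas are asymptotic. We have not bounded the rate of convergence, and we have not determined the phase transition at a fixed positive density of change points. Signals whose higher differences are monotone also remain open, since we know of no analogue of Fact 2.4 for them.
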